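# The Clumpy Bound for Arithmetic Sum Is Attained on an Anonymous Bus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two relays each observe a private bit, both observe a third bit, and a terminal must recover the arithmetic sum of the three independent bits with zero error. For blocks of fair bits, Tripathy and Ramamoorthy bounded the required communication by the entropy of a *clumpy distribution*. We ask whether distributed encoders can ever attain this bound. They can if the relays take turns on a common wire that both hear, and the turns may depend on the shared source without being disclosed to the terminal. For fair bits the optimal expected cost is then exactly the clumpy value, $\frac72-\frac34\log_2 3\approx2.3113$ bits per sum. We also find the optimal cost whenever the three bits have the same bias or the shared bit is fair. A new converse shows, for an explicit choice of unequal biases, that turns known to the terminal cost strictly more, however many rounds are allowed. For fair bits and known turns, the cost is exactly $2+\frac14\log_2 3$ when each relay speaks once, and at most $2+\frac14\log_2 e$ in general.

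## I. Introduction

The diamond network is a standard test case for network function computation. Node $s_3$ forwards its source $X_3$ to relays $s_1$ and $s_2$, which have their own sources $X_1$ and $X_2$. Each relay has an edge to a terminal that wants $\Sigma=X_1+X_2+X_3$. For binary sources, fixed-length zero-error codes need $\log_2 6$ bits per sum on these two edges together [2].

Tripathy and Ramamoorthy [1] studied variable-length codes for fair bits. They achieved $2.5$ bits per sum and proved a lower bound of $2.25$. Their converse observes that inputs with the same block $\mathbf{x}_3$ need different descriptions. Given the sum, the description law of least entropy under this constraint is their clumpy distribution. They sharpened the analysis in [3], and Guang, Yang and Zhang [4] obtained bounds for uniquely decodable codes on general networks.

The clumpy distribution comes from a labelling made by someone who sees all three sources. We ask whether relays that see only their own sources can do equally well. The constraint on descriptions survives when the relays hear each other, so we let them share one wire. A choice now arises that is special to this network. Since both relays know $\mathbf{X}_3$, they can use it to decide who writes next. They never collide, yet the terminal need not know who wrote a given bit.

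Computation over a common broadcast medium was studied in [5], [6], where the order of the speakers is public, and cooperation between encoders was studied in [7]. In cryptography, anonymous messages are known to help in computing sums privately [8]. We are not aware of earlier work on the present model.

### A. Main contribution

- We determine the optimal cost on the bus when the three biases are equal, and when $X_3$ is fair and the other two biases are arbitrary (Theorem 1). For fair bits it equals the clumpy bound, evaluated exactly.
- We give a converse for codes in which the terminal knows the writer, valid for any number of rounds (Theorem 2). For biases $(\frac23,\frac13,\frac12)$, such codes are strictly worse than anonymous ones.
- For fair bits, we find the exact cost when $s_1$ speaks once and $s_2$ replies once, and we show that further rounds lower it (Theorem 3).

Section II defines the codes and Section III extends the clumpy bound to them. Sections IV and V construct a matching code. Section VI treats known writers, and Section VII lists what remains open.

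## II. Problem formulation

The sources are independent and memoryless, with $\Pr(X_j=1)=p_j\in(0,1)$. Bold letters denote blocks of length $k$, and $\mathbf{X}_j(i)$ is the $i$-th component of $\mathbf X_j$. Logarithms are to base 2, $h$ is the binary entropy function, and $\bar a=1-a$.

**Definition 1.** A *bus code* is a finite binary tree whose leaves are labelled by elements of $\{0,1,2,3\}^k$. For each internal node $z$ and each $\mathbf{x}_3$, it specifies

1. a writer $j\in\{1,2\}$, and
2. the next bit, as a function of $(z,\mathbf{x}_j,\mathbf{x}_3)$.

The inputs thus select a leaf $Z$, called the *transcript*, at some depth $N$. The label of $Z$ must equal $\boldsymbol\Sigma$ for every input. The code is *signed* if the writer depends on $z$ alone. A signed code is *one-way* if $s_1$ never writes after $s_2$.

A bus code can be run on a wired-OR line, with the idle relay writing 0. A signed code can be run on the two separate edges if the terminal feeds back all that it receives.

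**Definition 2.** The *cost* of a code is $\mathrm{E}N/k$. The infima of the cost over all $k$ and all bus, signed and one-way codes are denoted by $R_{\rm bus}\le R_{\rm sig}\le R_{\rm one}$.

The two edges in [1] together carry two bits per slot. In that normalization, a cost $R$ corresponds to a computing capacity $2/R$.

## III. Upper bound on computing capacity

Define
$$R_{\rm cl}:=H(\Sigma)+H(X_1,X_2\mid X_3,\Sigma)=H(X_1,X_2)+I(X_3;\Sigma).$$
If every bias equals $p$, then $R_{\rm cl}=3h(p)-p\bar p\log\frac{27}4$. The following lemma carries [1, Lemma 3], and the conditioning on $\mathbf X_3$ used in [3], over to the bus.

**Lemma 1.** In a bus code, $(Z,\mathbf{X}_3)$ determines $(\mathbf{X}_1,\mathbf{X}_2)$. Consequently
$$\mathrm{E}N\ge H(Z)=kH(X_1,X_2)+I(\mathbf{X}_3;Z)\ge kR_{\rm cl}.\tag{1}$$

*Proof.* Fix $\mathbf{x}_3$ and suppose that $(\mathbf{x}_1,\mathbf{x}_2)$ and $(\mathbf{x}_1',\mathbf{x}_2')$ reach the same leaf. By induction along the path, $(\mathbf{x}_1',\mathbf{x}_2)$ reaches it too. The three sums agree, so $\mathbf{x}_1=\mathbf{x}_1'$ and $\mathbf{x}_2=\mathbf{x}_2'$. Hence $H(Z|\mathbf{X}_3)=kH(X_1,X_2)$, which gives the equality in (1). The first inequality is the entropy bound for prefix codes. The last holds because $Z$ determines $\boldsymbol\Sigma$. ∎

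We next check that $R_{\rm cl}$ is the value of the clumpy bound for fair bits. Within each class of inputs having the same $(\boldsymbol\sigma,\mathbf{x}_3)$, number the inputs $1,2,\dots$, and let $J$ be the number of the actual input. The clumpy distribution of [1] is the law of $J$ given $\boldsymbol\Sigma=\boldsymbol\sigma$.

**Claim 1.** For fair bits, $k/2\le H(J|\boldsymbol\Sigma)\le k/2+\log(k+1)$. Thus
$$\frac{H(\boldsymbol\Sigma)+H(J|\boldsymbol\Sigma)}k\longrightarrow R_{\rm cl}=\frac72-\frac34\log3 .$$

*Proof.* Let $D$ count the components in which $\mathbf{X}_1$ and $\mathbf{X}_2$ differ. It is a function of $(\boldsymbol\Sigma,\mathbf{X}_3)$, and given this pair, $J$ is uniform on $\{1,\dots,2^D\}$. Therefore $\mathrm{E}D\le H(J|\boldsymbol\Sigma)\le H(D)+\mathrm{E}D$, with $\mathrm{E}D=k/2$. ∎

The smaller constant $\frac34(\log3-1)$ is stated as a limit in [1, Lemma 4], but the argument there establishes it only as a lower bound.

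## IV. A description that reveals no more about $X_3$ than the sum

By (1), a code of cost $R_{\rm cl}$ must leave $\mathbf{X}_3$ nearly independent of the transcript given the sum. We first arrange this for one component, using randomized messages. Put
$$\lambda=\Pr(X_1=1\mid X_1+X_2=1),\qquad d=1-\lambda\bar\lambda=\lambda+\bar\lambda^2=\bar\lambda+\lambda^2 .$$

1. Relay $s_1$ announces a bit $U_1$. For $(X_1,X_3)=(0,0),(0,1),(1,0),(1,1)$, the probability that $U_1=1$ is $0,\ \lambda^2/d,\ \lambda/d,\ 1$ respectively. For fair bits this is $(2X_1+X_3)/3$.
2. Relay $s_2$ announces $U_2=X_2$, with one exception. If $X_2=U_1\ne X_3$, it announces $U_2=1-X_2$ with probability $d$, and $U_2=X_2$ otherwise.
3. If $U_1=U_2$, then step 2 made no flip, so $s_1$ knows $X_2$ and announces $U_3=\Sigma$. Otherwise $U_3$ is a blank symbol.

Write $U=(U_1,U_2,U_3)$.

**Lemma 2.** These messages have the following properties.

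(a) $U$ and $X_3$ are independent given $\Sigma$.

(b) On the event $U_1\ne U_2$, we have $\Sigma=1+X_1$ if $X_3=U_1$, and $\Sigma=1+X_2$ if $X_3\ne U_1$.

(c) $(U,\Sigma,X_3)$ determines $(X_1,X_2)$.

*Proof.* We claim that $\Pr(U_1U_2=u\mid\Sigma,X_3)$ is given by the following table, whatever the value of $X_3$.

| $u$ | $\Sigma=0$ | $\Sigma=1$ | $\Sigma=2$ | $\Sigma=3$ |
|---|---|---|---|---|
| 00 | $1$ | $\lambda\bar\lambda^2/d$ | $0$ | $0$ |
| 01 | $0$ | $\bar\lambda$ | $\bar\lambda^2/d$ | $0$ |
| 10 | $0$ | $\lambda^2/d$ | $\lambda$ | $0$ |
| 11 | $0$ | $0$ | $\lambda^2\bar\lambda/d$ | $1$ |

The column $\Sigma=0$ is immediate. For $\Sigma=1$ there are two cases.

- Let $X_3=0$. With probability $\bar\lambda$ we have $(X_1,X_2)=(0,1)$, which gives 01. With probability $\lambda$ we have $(1,0)$, which gives 10 or 00 with probabilities $\lambda/d$ and $\bar\lambda^2/d$.
- Let $X_3=1$, so that $X_1=X_2=0$. With probability $\lambda^2/d$ we have $U_1=1$, which gives 10. With probability $\bar\lambda/d$ we have $U_1=0$, which gives 01 or 00 with probabilities $d$ and $\lambda\bar\lambda$.

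Both cases match the table. Complementing all bits and exchanging $\lambda$ with $\bar\lambda$ preserves the rules and gives the other two columns. Since $U_3$ is a function of $(U_1,U_2,\Sigma)$, part (a) follows.

Now let $U_1\ne U_2$. If $X_3=U_1$, then step 2 made no flip, and $X_2+X_3=U_2+U_1=1$. If $X_3\ne U_1$, then step 1 forces $X_1+X_3=1$. This proves (b). In both cases, and also when $U_1=U_2$, the pair $(U,X_3)$ determines one of $X_1,X_2$. This proves (c). ∎

By (b), at most one bit of the sum remains to be announced, and both relays know which of them holds it. Naming that relay would reveal $X_3$. On the bus, it can write the bit without being named.

For $j=1,2,3$, with $U^{j-1}=(U_1,\dots,U_{j-1})$, define
$$I_j=I(U_j;X_1,X_2,X_3\mid U^{j-1}),\qquad K_j=I(U_j;X_3\mid U^{j-1}).$$
Also define
$$\mu=\Pr(U_1\ne U_2),\qquad w=\mu-H(\Sigma\mid U,X_3).$$
Parts (a) and (c) give
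$$\sum_jI_j+H(\Sigma|U)=I(U,\Sigma;X_1,X_2,X_3)=I(\Sigma;X_3)+H(X_1,X_2)=R_{\rm cl},\tag{2}$$
$$\sum_j(I_j-K_j)+\mu=I(U;X_1,X_2|X_3)+\mu=H(X_1,X_2)+w.\tag{3}$$

The following inequality is proved in Appendix A.

**Lemma 3.** If $p_1=p_2=p_3$, or if $p_3=\frac12$, then $w\le I(X_3;\Sigma)$.

## V. Lower bound on computing capacity

Equation (2) does not yet give a code. The bits left over in Lemma 2(b) are biased, and neither relay holds all of them, so neither can compress the sequence. We write them uncompressed and recover the loss in another way. The first three messages are shortened until they only suffice for the other relay. The leftover bits are then masked by a random function of those messages. Their bias helps the terminal to identify the mask, and hence the messages.

**Theorem 1.** For all biases,
$$R_{\rm cl}\le R_{\rm bus}\le H(X_1,X_2)+\max\{I(X_3;\Sigma),\,w\}.$$
In particular, $R_{\rm bus}=R_{\rm cl}$ if $p_1=p_2=p_3$ or if $p_3=\frac12$. For fair bits, $R_{\rm bus}=\frac72-\frac34\log3$.

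We use a standard form of rejection sampling (cf. [11]). Here $P^k$ denotes a memoryless extension.

**Lemma 4.** Let $(A,V,Y)$ be finite random variables, let $I=I(Y;A|V)$, and let $\delta>0$. For each $\mathbf v$, draw a list of $\lceil2^{k(I+\delta)}\rceil$ independent words from $P^k(\cdot|\mathbf v)$. There is a randomized rule which, given $(\mathbf a,\mathbf v)$, either fails or selects a word $\mathbf y$ from the list of $\mathbf v$ with $P^k(\mathbf y|\mathbf a,\mathbf v)>0$. For i.i.d. inputs independent of the lists, it fails with probability $o(1)$, and the law of $(\mathbf A,\mathbf V,\mathbf Y)$ is within $o(1)$ of $P^k$ in total variation.

*Proof.* Let $\rho=P^k(\mathbf y|\mathbf a,\mathbf v)/P^k(\mathbf y|\mathbf v)$ and $\theta=2^{k(I+\delta/2)}$. Accept each entry independently with probability $(\rho/\theta)\mathbf 1\{\rho\le\theta\}$, and select the first accepted entry.

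Let $\alpha$ be the probability of $\{\rho\le\theta\}$ under $P^k(\cdot|\mathbf a,\mathbf v)$. The rule fails with probability at most $\exp(-\alpha2^{k\delta/2})$. On success, its output has law $P^k(\cdot|\mathbf a,\mathbf v)$ conditioned on $\{\rho\le\theta\}$. The law of large numbers gives $\mathrm E\alpha\to1$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 3, only the upper bound on $R_{\rm bus}$ remains to be proved. Fix $\delta>0$ and put
$$\ell_j=\lceil k(I_j-K_j+3\delta)\rceil\quad(j=1,2,3),\qquad n=\lceil k(\mu+\delta)\rceil .$$
Let $\ell_4\ge0$ be the least integer such that
$$\ell:=\ell_1+\ell_2+\ell_3+n+\ell_4\ge k(R_{\rm cl}+11\delta).$$

For $j=1,2,3$, draw the lists of Lemma 4 with $Y=U_j$, $V=U^{j-1}$, and $A$ the pair of sources seen by the relay that announces $U_j$. The corresponding mutual information is $I_j$. Also draw independent, uniformly random functions
$$f_j(\mathbf u_1,\dots,\mathbf u_j)\in\{0,1\}^{\ell_j}\ \ (j\le3),\qquad c(\mathbf u)\in\{0,1\}^n,\qquad f_4(\mathbf u,\boldsymbol\sigma)\in\{0,1\}^{\ell_4},$$
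where $\mathbf u=(\mathbf u_1,\mathbf u_2,\mathbf u_3)$. All randomness, including that of the sampling rule, is public and will be fixed at the end.

*Steps $j=1,2,3$.* The relay in charge of $U_j$ selects $\mathbf u_j$ and writes $f_j(\mathbf u_1,\dots,\mathbf u_j)$. Let $\mathbf v$ denote the earlier words. Call a word $\mathbf y$ of the current list *plausible* if
$$P^k(\mathbf y|\mathbf x_3,\mathbf v)\ge2^{k(K_j-\delta)}P^k(\mathbf y|\mathbf v).$$
The other relay looks for a unique plausible word with the written value of $f_j$, as in Wyner–Ziv binning [12].

*Step 4.* Let $i_1<\dots<i_m$ be the components in which $\mathbf u_1$ and $\mathbf u_2$ differ, and suppose $m\le n$. Set $b_t=\boldsymbol\Sigma(i_t)-1$ for $t\le m$, and $b_t=0$ for $m<t\le n$. For $t=1,\dots,n$, the bit $b_t\oplus c(\mathbf u)_t$ is written by the relay that holds $b_t$ according to Lemma 2(b). For $t>m$ it is written by $s_1$. Both relays now know $\boldsymbol\Sigma$.

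*Step 5.* Relay $s_1$ writes $f_4(\mathbf u,\boldsymbol\Sigma)$.

*The terminal.* A *candidate* is a pair $(\mathbf u,\boldsymbol\sigma)$ such that

- each $\mathbf u_j$ lies in the list indexed by the earlier words,
- $\mathbf u_1$ and $\mathbf u_2$ differ in at most $n$ components, and
- $P^k(\boldsymbol\sigma|\mathbf u)\ge2^{-k(H(\Sigma|U)+\delta)}$.

A candidate determines all $\ell$ written bits, without reference to $\mathbf x_3$ or to the writers. The terminal looks for a unique candidate that matches them.

*Failure probability.* For the analysis, select each word using the true earlier words. This agrees with the actual run up to its first failure, and it makes the words independent of $f_1,\dots,f_4$ and $c$. By three applications of Lemma 4, the joint law of the sources and words is within $o(1)$ of the i.i.d. law of Section IV. Hence, with probability $1-o(1)$, sampling succeeds, each true word is plausible, and the true pair is a candidate.

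In step $j$, the lists are independent of $\mathbf X_3$ and the earlier words. By Markov's inequality, each entry is plausible with probability at most $2^{-k(K_j-\delta)}$. The probability that a wrong plausible word has the written value of $f_j$ is therefore at most
$$2\cdot2^{k(I_j+\delta)}\,2^{-k(K_j-\delta)}\,2^{-\ell_j}\le2\cdot2^{-k\delta}.$$

Next consider a wrong candidate. If it has the true $\mathbf u$, it cannot match step 4, because $\mathbf u$ and $b$ determine $\boldsymbol\sigma$. Otherwise, let $j$ be the first index at which its word differs from the true one. By (2), the number of such candidates is at most
$$8\cdot2^{k(R_{\rm cl}-\sum_{l<j}I_l+4\delta)}.$$
For each of them, the bits from step $j$ onward are uniform and independent of the true bits. They match with probability
$$2^{-\ell+\sum_{l<j}\ell_l}\le4\cdot2^{-k(R_{\rm cl}-\sum_{l<j}I_l+5\delta)}.$$
A union bound shows that the total failure probability is $o(1)$.

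*Zero error.* Every failure can be detected in advance. In steps 1–3, the writer knows whether sampling succeeded, and it can run the other relay's decoder because it knows $\mathbf x_3$. Relay $s_1$ can check $m\le n$ before step 4, and it can run the terminal's decoder before step 5.

Begin each step with a flag bit written by the relay making the check. If a flag reports failure, $s_1$ writes $(\mathbf x_1,\mathbf x_3)$, $s_2$ writes $\mathbf x_2$, and the code ends. Selected words always have positive conditional probability, so the identities of Section IV hold in every component. The output is therefore always correct. The writers in step 4 are computed from the earlier bits and $\mathbf x_3$, as Definition 1 requires.

The expected length is at most $\ell+5+3k\cdot o(1)$, and some fixed choice of the public randomness does at least as well. By (3),
$$\ell/k\le\max\{R_{\rm cl},\,H(X_1,X_2)+w\}+11\delta+o(1).$$
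Let $k\to\infty$ and then $\delta\to0$. ∎

## VI. Computing capacity when the writer is known

### A. A converse for any number of rounds

A signed code can be run even when the relays hold different values of $\mathbf x_3$. This gives a constraint that is absent on the anonymous bus.

**Theorem 2.** For all biases,
$$R_{\rm sig}\ge H(X_1,X_2)+\min_W\max\big\{I(X_3;W),\ I(X_1,X_3;X_2',X_3')\big\}.$$
Here $W$ ranges over random variables that determine $\Sigma$, and $(X_1',X_2',X_3')$ is a conditionally independent copy of $(X_1,X_2,X_3)$ given $W$.

*Proof.* Given the transcript $Z$ of a signed code, draw a conditionally independent copy of the three source blocks. Put
$$\mathbf S=(\mathbf X_1,\mathbf X_3),\qquad\mathbf T'=(\mathbf X_2',\mathbf X_3'),\qquad L=I(\mathbf X_3;Z).$$
Run the code with $s_1$ holding $\mathbf S$ and $s_2$ holding $\mathbf T'$. At each node on the path to $Z$, the writer is fixed by the node. It writes the next bit of $Z$, because both the original input and the copy produce $Z$. Thus $Z$ is a function of $(\mathbf S,\mathbf T')$.

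Conditional independence and Lemma 1 now give
$$H(\mathbf S,\mathbf T')=H(Z)+2H(\mathbf X_3|Z)=kH(X_1,X_2)+2kH(X_3)-L .$$
The first two terms on the right add up to $H(\mathbf S)+H(\mathbf T')$. Hence $I(\mathbf S;\mathbf T')=L$.

Since $\mathbf X_3$ and $\mathbf S$ each have independent components,
$$L\ge\sum_iI(\mathbf X_3(i);Z),\qquad L\ge\sum_iI(\mathbf S(i);\mathbf T'(i)).$$
Take a uniformly random component $Q$ and put $W=(Z,Q)$. The sources in component $Q$ are independent of $Q$, so $L/k$ is at least each term in the maximum. Now apply (1).

The minimum is attained for the following reason. Both $I(X_3;W)$ and the joint law of the two copies are expectations of continuous functions of the posterior law of the sources given $W$. This posterior lies in the compact set of laws supported on one level set of $\Sigma$. Its distributions with the prescribed mean form a weakly compact set. ∎

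**Corollary 1.** For $(p_1,p_2,p_3)=(\frac23,\frac13,\frac12)$, we have $R_{\rm sig}>R_{\rm bus}=R_{\rm cl}$.

*Proof.* The equality follows from Theorem 1. Let $W$ attain the minimum in Theorem 2. If $I(X_3;W)>I(X_3;\Sigma)$, we are done. Otherwise $X_3$ and $W$ are independent given $\Sigma$. Appendix B shows that in this case
$$I(X_1,X_3;X_2',X_3')>0.36>0.33>I(X_3;\Sigma).\qquad∎$$

### B. Fair bits

**Theorem 3.** For fair bits,
$$R_{\rm one}=2+\tfrac14\log3\approx2.3962,\qquad R_{\rm sig}\le2+\tfrac14\log e\approx2.3607 .$$
Moreover, the zero-error stopping-time codes of [1] over a fixed alphabet $\mathcal Z$ satisfy $2\,\mathrm EN\log|\mathcal Z|\ge kR_{\rm one}-o(k)$ as $k\to\infty$.

The last statement shows that both bus codes and signed codes asymptotically outperform the codes of [1], whose relays do not hear each other.

*Proof. Converse.* Let $M$ be the string that the terminal receives from $s_1$, in either a one-way code or a code of [1]. In both cases $(M,\mathbf X_2,\mathbf X_3)$ determines the string from $s_2$. It therefore determines $\boldsymbol\Sigma$ and $\mathbf X_1$. So $H(M|\mathbf X_3)\ge k$, and the expected total number of bits is at least
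$$H(M,\boldsymbol\Sigma)\ge2k+H(\boldsymbol\Sigma|M)-H(\mathbf X_3|M).\tag{4}$$
Let $V_i$ consist of $M$, the components of $\mathbf X_3$ before $i$, and the components of $\boldsymbol\Sigma$ after $i$. The telescoping identity of Csiszár and Körner [13] gives
$$H(\boldsymbol\Sigma|M)-H(\mathbf X_3|M)=\sum_i\big[H(\boldsymbol\Sigma(i)|V_i)-H(\mathbf X_3(i)|V_i)\big].\tag{5}$$

In a one-way code, $\mathbf X_2(i)$ is independent of $(V_i,\mathbf X_1(i),\mathbf X_3(i))$. Condition on a value of $V_i$ and drop the index $i$. Let $a=\Pr(X_1=X_3=0)$ and $b=\Pr(X_1=X_3=1)$. Then $\Sigma$ has law $\frac12(a,\bar b,\bar a,b)$, so $H(\Sigma)=1+\frac12h(a)+\frac12h(b)$. We claim that
$$H(\Sigma)-H(X_3)\ge\tfrac12(a+b)\log3.\tag{6}$$

- If $a,b\le\frac12$, use $H(X_3)\le1$ and the inequality $h(t)\ge2t$ on $[0,\frac12]$.
- If $a>\frac12$, then $H(X_3)\le h(a)$, and the left side is at least $1-\frac12h(a)+b$. Comparison with the law $(\frac34,\frac14)$ gives $h(a)\le2-a\log3$, and (6) follows. The case $b>\frac12$ is symmetric.

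The mean of $a+b$ is $\frac12$. Thus (4)–(6) give $R_{\rm one}\ge2+\frac14\log3$.

For the codes of [1], we may assume $\mathrm EN=O(k)$, so that $H(N)=O(\log k)$. Here $M$ is a function of $(\mathbf X_1,\mathbf X_3,N)$. Also, $V_i$ is a function of $M$, $\mathbf X_1$, $\mathbf X_3$ and the components of $\mathbf X_2$ after $i$. The chain rule gives
$$\sum_iI\big(\mathbf X_2(i);V_i,\mathbf X_1(i),\mathbf X_3(i)\big)\le I(\mathbf X_2;M,\mathbf X_1,\mathbf X_3)\le H(N)=o(k).$$
Replace $\mathbf X_2(i)$ in the $i$-th term of (5) by a fresh fair bit, keeping $V_i$ unchanged. By Pinsker's inequality and the uniform continuity of entropy on four points, this changes the total by $o(k)$. Inequality (6) then applies as before.

*Achievability.* Consider a finite sequence $U$ of randomized messages about one component, with a fixed order of speakers. Suppose that $U$ determines $\Sigma$ and that $(U,X_3)$ determines all three sources. Apply Lemma 4 in each round and write the index of the selected word. Handle sampling failures by flags, as in Section V. The resulting signed codes have cost approaching
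$$I(U;X_1,X_2,X_3)=3-H(X_3|U).$$

For the one-way code, $s_1$ announces "$X_1+X_3=1$" with probability $\frac23$ whenever that statement is true. In all other cases it announces $X_1$. Then $s_2$ knows $\Sigma$ and announces it. (If its sampling fails, $s_2$ writes $\boldsymbol\Sigma$ uncoded, so the block code remains one-way.)

The first kind of announcement has probability $\frac13$ and leaves $X_3$ uniform. After the second kind, $X_3=X_1$ with probability $\frac34$. The sum then reveals $X_3$ half of the time, and otherwise leaves its law unchanged. Hence
$$H(X_3|U)=\tfrac13+\tfrac13h(\tfrac14)=1-\tfrac14\log3 .$$

For many rounds we adapt the protocol for the AND function from [9], [10]. Each relay draws a private time uniformly from $\{1,\dots,m\}$. At time $t$, first $s_1$ and then $s_2$ may say "stop". Relay $s_j$ does so if $t$ is its time and $X_j\ne X_3$. After the first stop, the other relay announces its own bit, which equals $\Sigma-1$. If nobody stops, the three bits are equal and $s_1$ announces their value.

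Suppose the first stop occurs at time $t$. Put $v=1-(t-1)/m$ if it is made by $s_1$, and $v=1-t/m$ if it is made by $s_2$. Each value of the announced bit is consistent with two inputs. These have opposite values of $X_3$, and they occur together with this transcript with probabilities $\frac1{8m}$ and $\frac v{8m}$. Summing over the stopping relay, the time and the announced bit, and letting $m\to\infty$, we get
$$H(X_3|U)\to\frac12\int_0^1\big[(1+v)\log(1+v)-v\log v\big]\,dv=1-\tfrac14\log e.\qquad∎$$

## VII. Conclusions and future work

For fair bits, the clumpy bound is the exact cost of computing the sum on an anonymous bus. Any better converse for the diamond network must therefore use a property that bus codes lack. Theorem 2 uses one such property: the turns do not depend on the shared source.

Two questions remain open. First, for fair bits we have shown only that
$$\tfrac72-\tfrac34\log3\le R_{\rm sig}\le2+\tfrac14\log e,$$
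so the separation of signed from anonymous codes is proved only for the biased sources of Corollary 1. Second, Theorem 1 does not determine $R_{\rm bus}$ when $w>I(X_3;\Sigma)$. It would also be of interest to know whether Lemma 2 has an analogue for larger alphabets or more relays.

## Appendix A: Proof of Lemma 3

Let $z_s=\Pr(X_1+X_2=s)$, $r=\lambda/d\le1$ and $r'=\bar\lambda/d\le1$. Given $(U,X_3)$, the sum is uncertain in only four cases. By the table in Lemma 2, their joint probabilities with $\Sigma=1$ and $\Sigma=2$ are the pairs
$$\bar p_3\lambda\,(rz_1,z_2),\quad\bar p_3\bar\lambda\,(z_1,r'z_2),\quad p_3\lambda\,(rz_0,z_1),\quad p_3\bar\lambda\,(z_0,r'z_1).\tag{7}$$
Thus $w$ is the sum over these pairs of
$$\Delta(a,b):=(a+b)\Big[1-h\Big(\frac a{a+b}\Big)\Big].$$

*Case $p_3=\frac12$.* Here $2I(X_3;\Sigma)=z_0+z_2+\Delta(z_0,z_1)+\Delta(z_1,z_2)$. The function $\Delta$ is nonnegative, convex and homogeneous of degree one, hence subadditive. Therefore
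$$\Delta(ra,b)\le\Delta(ra,rb)+\Delta(0,(1-r)b)\le\Delta(a,b)+(1-r)b,$$
and similarly $\Delta(a,r'b)\le\Delta(a,b)+(1-r')a$. Since $z_0+z_1\le1$ and $z_1+z_2\le1$,
$$2w-\Delta(z_0,z_1)-\Delta(z_1,z_2)\le\lambda(1-r)+\bar\lambda(1-r')=\lambda\bar\lambda/d.$$
It remains to show that $\lambda\bar\lambda/d\le z_0+z_2$. Put $t=\sqrt{\lambda\bar\lambda}\le\frac12$. Independence of $X_1$ and $X_2$ gives $z_0z_2=t^2z_1^2$, so $z_0+z_2\ge2tz_1$. As $z_1=1-z_0-z_2$,
$$z_0+z_2\ge\frac{2t}{1+2t}\ge t\ge\frac{t^2}{1-t^2}=\frac{\lambda\bar\lambda}d .$$

*Case $p_1=p_2=p_3=p$.* Put $s=p\bar p$. Now $\lambda=\frac12$, and the pairs (7) are
$$s\big(\tfrac23\bar p,\tfrac12p\big),\quad s\big(\bar p,\tfrac13p\big),\quad s\big(\tfrac13\bar p,p\big),\quad s\big(\tfrac12\bar p,\tfrac23p\big).$$
Their total mass is $\mu=\frac52s$, and each pair $(a,b)$ has $ab=s^3/3$. The standard bound $h(t)\ge4t\bar t$ and the Cauchy–Schwarz inequality give
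$$H(\Sigma|U,X_3)\ge\sum\frac{4ab}{a+b}\ge\frac{4s^3}3\cdot\frac{16}\mu=\frac{128}{15}s^2 .$$
Since $I(X_3;\Sigma)=h(p)-s\log\frac{27}4$, it suffices to prove
$$\frac{h(p)}s+\frac{128}{15}s\ge\frac52+\log\frac{27}4=\log(27\sqrt2).\tag{8}$$
Using $\ln(1/p)\ge\bar p$ and $\ln(1/\bar p)\ge p$,
$$\frac{h(p)}s=\log\frac1s+\frac p{\bar p}\log\frac1p+\frac{\bar p}p\log\frac1{\bar p}\ge\log\frac es .$$
Also $\frac{128}{15}s\ge\frac{11}2s\log e\ge\log(\frac{11}2es)$, by the inequality $x\ge1+\ln x$. The left side of (8) is therefore at least $\log(\frac{11}2e^2)$. Finally, $\frac{11}2e^2>40>27\sqrt2$. ∎

## Appendix B: Calculation for Corollary 1

For either value of $X_3$, the pairs $(X_1,X_2)=00,10,01,11$ occur with that value with probabilities $\frac2{18},\frac4{18},\frac1{18},\frac2{18}$. Hence
$$I(X_3;\Sigma)=1-\tfrac79h(\tfrac27)<0.329 .$$

Suppose that $W$ determines $\Sigma$ and is independent of $X_3$ given $\Sigma$. Given $W$, the input $(X_1,X_2,X_3)=(0,0,1)$ then has probability $\frac27$ whenever $\Sigma=1$. Likewise, $(1,1,0)$ has probability $\frac27$ whenever $\Sigma=2$.

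If $X_3\ne X_3'$, exactly one of the two copies equals one of these two inputs. The probability of such a pair of inputs is $\frac27$ times the prior probability of the other copy. Summing over pairs gives the following entries of the joint law, in units of $1/126$. Rows are indexed by $X_3X_1$ and columns by $X_3'X_2'$.

| | 00 | 01 | 10 | 11 | total |
|---|---|---|---|---|---|
| **00** | ∗ | ∗ | 2 | 0 | 21 |
| **01** | ∗ | ∗ | 16 | 2 | 42 |
| **10** | 8 | 4 | ∗ | ∗ | 21 |
| **11** | 0 | 8 | ∗ | ∗ | 42 |
| total | 42 | 21 | 42 | 21 | 126 |

The starred entries depend on $W$. The first starred block has row sums $(19,24)$ and column sums $(34,9)$. The second has row sums $(9,34)$ and column sums $(24,19)$. Bounding the entropy within each starred block by the sum of its marginal entropies,
$$\begin{aligned}H(X_1,X_3,X_2',X_3')\le{}&1+h(\tfrac{20}{63})+\tfrac{43}{63}\big[h(\tfrac{19}{43})+h(\tfrac9{43})\big]\\&+\tfrac{10}{63}\big[H(\tfrac1{10},\tfrac8{10},\tfrac1{10})+H(\tfrac25,\tfrac15,\tfrac25)\big]<3.471 .\end{aligned}$$
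On the other hand, $H(X_1,X_3)+H(X_2',X_3')=2+2h(\frac13)>3.836$. Therefore $I(X_1,X_3;X_2',X_3')>0.365$. ∎
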